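\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wl}{\bm{w}_\lambda^*}
\newcommand{\barw}{\overline{\bm{w}}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Exact and Linear Convergence Rates of Homotopic Gradient Descent for the Hinge Loss}
\author{Claude}
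\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homotopic subgradient method minimizes the regularized hinge loss while the regularization is sent to zero. Molitor, Needell and Ward proved that, on linearly separable data, it approaches the hard-margin SVM solution at the rate $O(k^{-1/6+\delta})$. We find the exact rate of their algorithm on every separable dataset. The error has the order of the current step size, and the true exponent is more than three times theirs for every admissible choice of parameters. We then show that the same update converges much faster if the step sizes are cycled and the subgradients are averaged. For any nondecreasing $\omega(k)\to\infty$, a single schedule, fixed before the data are seen, eventually has error at most $e^{-k/\omega(k)}$ on every separable dataset. An adaptive schedule converges linearly. No nondegeneracy assumption is needed.
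\end{abstract}

\section{Introduction}

When many models fit the training data, the optimization method decides which of them is learned. Linear classification of separable data is the basic setting in which this bias can be identified and its speed measured.

For the logistic and exponential losses, gradient descent with a fixed step size approaches the maximal margin at a logarithmic rate \cite{soudry}. Growing step sizes and momentum give polynomial rates \cite{nacson,jt,jst}. Periodic rescaling with data-dependent parameters gives an exponential rate, provided that the support vectors have positive multipliers and span the data \cite{wmw}. These analyses rely on a smooth loss.

For the non-smooth hinge loss, Molitor, Needell and Ward \cite{mnw} analyzed an averaged subgradient method with a decreasing regularization parameter $\lambda$. Their main theorem bounds the distance to the hard-margin support vector machine (SVM) solution after $k$ updates by $O((\lambda')^{-2}k^{-1/6+\delta})$. Here $\lambda'$ is the unknown threshold below which the regularized and hard-margin solutions agree. If $\lambda'$ is known, standard step sizes give $O((\lambda')^{-1}k^{-1/2})$ \cite{lsb}. Later work obtained faster rates by changing the loss or the update. Lizama \cite{lizama} proved an $O(1/k)$ margin rate for a modified hinge loss when the support vectors span the space. Apidopoulos, Poggio, Rosasco and Villa \cite{aprv} proved a linear rate for projected gradient steps on the dual problem, with one variable for each data point.

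In this paper we keep both the loss and the primal subgradient update. We determine how fast the algorithm of \cite{mnw} converges, and we show that a new schedule and averaging rule take the update from polynomial to linear convergence.

\subsection{Contributions}

The following results hold for every linearly separable dataset.
\begin{enumerate}
\item The error of the algorithm of \cite{mnw} is eventually bounded above and below by constant multiples of the step size (Theorem~\ref{thm:exact}). The parameters for which \cite{mnw} obtains an exponent near $1/6$ have a true exponent near $1/2$. The supremum over their parameters is $2/3$.
\item A schedule that uses no information about the data has error at most $e^{-k/\omega(k)}$ for large $k$, where $\omega$ grows as slowly as we wish (Theorem~\ref{thm:fixed}).
\item An adaptive schedule converges linearly. It also satisfies an $O((\lambda')^{-1}k^{-1/2})$ bound for all $k$ without knowing $\lambda'$ (Theorem~\ref{thm:linear}).
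\end{enumerate}
The second result fails, for every schedule fixed in advance, if the output must be one of the iterates (Proposition~\ref{prop:lower}).

Several results for a single fixed objective are close to ours. At fixed $\lambda$, the subgradient method is the Frank--Wolfe method on the dual \cite{bach15}. Frank--Wolfe with prescribed steps has $O(k^{-2})$ objective error on polytopes under curvature and strict complementarity assumptions \cite{bach21,wkp}. Harks \cite{harks} proves an $O(1/k)$ distance bound, and a worst-case lower bound, for variational inequalities on polytopes under a coercivity condition. Our first result needs an upper bound that is uniform as $\lambda\to0$, and its lower bound holds for each dataset. For non-smooth functions with quadratic growth, linear or nearly linear rates are known for other methods. The result of Davis and Jiang \cite{dj} is local and assumes active-manifold structure. The global result of Zhang and Sra \cite{zs} stores as many cuts as the function has smooth regions. Our fast rates are for the plain subgradient update. We do not claim a better contraction factor than that of the dual method in \cite{aprv}.

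We use several known ideas. Lemma~\ref{lem:track} is a relative of the perceptron boundedness theorem \cite{bl}, and its proof likewise works with the subspaces spanned by the data. Lemma~\ref{lem:warm} is standard \cite{lsb,bach15,gl}. Lemma~\ref{lem:halve} adapts geometric step decay for sharp functions \cite{goffin,yl} to an objective that need not be sharp. Extrapolation of Frank--Wolfe iterates appears in \cite{bach21}, with polynomial rates, and a pigeonhole argument over the pieces of an objective appears in \cite{zs}.

\subsection{Organization}

Section~\ref{sec:setup} sets out the problem and the algorithms, and Section~\ref{sec:main} states the rates. The theorems are proved in Section~\ref{sec:proof} from lemmas whose proofs are in Appendix~\ref{sec:lemmas}. Section~\ref{sec:example} analyzes a small dataset on which the iterates themselves are slow. Section~\ref{sec:impl} discusses implementation.

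\section{Problem Setup}\label{sec:setup}

Let $\x_1,\dots,\x_n\in\mathbb{R}^d$ have labels $y_j\in\{-1,1\}$, and put $\va_j=y_j\x_j$. All norms are Euclidean. Define
\[
\cL(\w)=\frac1n\sum_{j=1}^n\max(0,1-\va_j^\top\w),\quad
F_\lambda(\w)=\frac\lambda2\norm{\w}^2+\cL(\w),\quad
L=\frac2n\sum_{j=1}^n\norm{\x_j}.
\]
Let $\wl$ minimize $F_\lambda$. The hard-margin solution $\w^*$ is the vector of least norm with $\cL(\w^*)=0$. Our only assumption is the one made in \cite{mnw}.

\begin{assumption}\label{ass}
The data are linearly separable, and $\lambda'>0$ is a number such that $\wl=\w^*$ whenever $0<\lambda\le\lambda'$.
\end{assumption}

Every separable dataset has such a $\lambda'$ \cite{rzh,hrtz}. Set $b_j(\w)=1$ if $\va_j^\top\w\le1$ and $b_j(\w)=0$ otherwise. The subgradient update for $F_\lambda$ with step size $\eta>0$ is
\begin{equation}\label{eq:update}
\w^+=(1-\theta)\w+\eta\,\vg(\w),\qquad \theta=\lambda\eta,\qquad
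\vg(\w)=\frac1n\sum_{j=1}^n b_j(\w)\va_j .
\end{equation}
The optimality condition for $\wl$ reads
\begin{equation}\label{eq:kkt}
\lambda\wl=\frac1n\sum_{j=1}^n\beta_j^*\va_j,\qquad \beta_j^*\in[0,1],
\end{equation}
where $\beta_j^*=1$ if $\va_j^\top\wl<1$ and $\beta_j^*=0$ if $\va_j^\top\wl>1$.

\begin{algorithm}[ht]
\caption{Homotopic subgradient method \cite{mnw}}\label{alg:mnw}
\begin{algorithmic}
\State {\bfseries Input:} positive sequences $\lambda_s$, $\eta_s$ and $t_s\in\mathbb{N}$. Set $\barw_0=\bm0$.
\For{$s=0,1,\dots$}
\State From $\w_0=\barw_s$, compute $\w_1,\dots,\w_{t_s}$ by \eqref{eq:update} with $\lambda_s$ and $\eta_s$
\State $\barw_{s+1}=(\w_1+\dots+\w_{t_s})/t_s$
\EndFor
\end{algorithmic}
\end{algorithm}

We call one pass of the outer loop a \emph{stage}. In \cite{mnw}, Algorithm~\ref{alg:mnw} is run with parameters $0<p<1$, $r>2p$ and $s_0>2$, and with
\begin{equation}\label{eq:mnw}
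\lambda_s=(s_0+s)^{-p},\qquad t_s=(s_0+s)^r,\qquad \eta_s=C(s_0+s-1)^{-\alpha}t_s^{-1/2},
\end{equation}
where we round $t_s$ up if necessary, and
\[
\epsilon_0=1-\frac{\log(s_0-1)}{\log s_0},\quad
\alpha=\min\Big\{\frac{r-2p}{2(1+\epsilon_0)},1-p\Big\},\quad
C=\max\Big\{4,\frac{s_0^p(s_0-1)^\alpha}2\Big\}.
\]

Our faster methods use a different average. A \emph{run} is a sequence $\w_0,\dots,\w_t$ generated by \eqref{eq:update} with one value of $\lambda$ and with $\theta_0,\dots,\theta_{t-1}\in(0,1]$. For a run, define
\[
\rho=\prod_{i<t}(1-\theta_i),\qquad
\pi_i=\frac{\theta_i}{1-\rho}\prod_{i<l<t}(1-\theta_l),\qquad
\beta_j=\sum_{i<t}\pi_ib_j(\w_i).
\]
The weights $\pi_i$ sum to one, so $\beta_j\in[0,1]$. The \emph{subgradient average} and the \emph{dual value} of the run are
\begin{equation}\label{eq:u}
\vu=\frac1\lambda\sum_{i<t}\pi_i\vg(\w_i)=\frac{\w_t-\rho\w_0}{1-\rho},\qquad
Q=\frac1n\sum_{j=1}^n\beta_j-\frac\lambda2\norm{\vu}^2 .
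\end{equation}
The second formula for $\vu$ follows by unrolling \eqref{eq:update}. Since $\lambda\vu=\frac1n\sum_j\beta_j\va_j$, expanding the square gives
\begin{equation}\label{eq:gap}
F_\lambda(\w)-Q=E(\w)+\frac\lambda2\norm{\w-\vu}^2
\end{equation}
for all $\w$, where
\[
E(\w)=\frac1n\sum_{j=1}^n\Big[\max(0,1-\va_j^\top\w)-\beta_j(1-\va_j^\top\w)\Big]\ge0 .
\]
Hence $Q\le\min F_\lambda$. If a run proposes a candidate $\vv$, we call $\Delta=F_\lambda(\vv)-Q$ its \emph{duality gap}.

Algorithm~\ref{alg:stage} describes one stage of the faster methods. After a warm-up run it makes $m$ further runs, called \emph{sweeps}. Each sweep passes through $2\ell$ step sizes that decrease by factors of two. The next sweep restarts from the middle of that range. A stage uses at most $2t$ updates.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}(\lambda,t,N,m)$}\label{alg:stage}
\begin{algorithmic}
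\State Set $\ell=\lfloor t/(6mN)\rfloor$. Each update continues from the latest iterate.
\State \emph{Warm-up:} make $t$ updates with $\theta_i=2/(i+2)$, $i=0,\dots,t-1$
\State Propose the candidate $\sum_{i<t}\pi_i\w_i$ of this run
\If{$\ell\ge1$}
\For{$i=0,\dots,m-1$}
\State \emph{Sweep $i$:} for each $\nu=i\ell,\dots,(i+2)\ell-1$, make $3N$ updates with $\theta=2^{-\nu}/(2N)$
\State Propose the subgradient average $\vu$ of sweep $i$
\EndFor
\EndIf
\State Return the candidate $\vv$ with the smallest duality gap, and that gap $\Delta$
\end{algorithmic}
\end{algorithm}

We always start the first stage at $\bm0$ and never increase $\lambda$. Since $\w^+$ is a convex combination of $\w$ and $\vg(\w)/\lambda$, and $\norm{\vg(\w)}\le L/2$, every update in Algorithm~\ref{alg:stage} satisfies
\begin{equation}\label{eq:bounded}
\norm{\w}\le\frac{L}{2\lambda},\qquad \norm{\w^+-\w}\le\frac{\theta L}{\lambda}.
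\end{equation}
The stage parameters can be fixed in advance, or they can be chosen by the two tests in Algorithm~\ref{alg:adapt}.

\begin{algorithm}[ht]
\caption{Adaptive homotopy}\label{alg:adapt}
\begin{algorithmic}
\State Set $\lambda=L^2$ and $t=N=1$. Set the output $\z=\bm0$ and its gap $\Delta^*=1$.
\Loop
\State $(\vv,\Delta)=\textsc{Stage}(\lambda,t,N,n+2)$, with $\ell$ as in that stage
\If{$\cL(\vv)>2\Delta$}
\State $\lambda\gets\lambda/2$ \Comment{the stage is rejected}
\Else \Comment{the stage is accepted}
\State {\bfseries if} $\Delta<\Delta^*$ {\bfseries then} $(\z,\Delta^*)\gets(\vv,\Delta)$
\State {\bfseries if} $\Delta>9\cdot2^{-\ell/2}L^2/\lambda$ {\bfseries then} $N\gets2N$
\State $t\gets2t$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

For each method, $\z_k$ denotes the output available from the stages completed within $k$ subgradient updates.

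The first theorem involves one constant. Let $\mathcal T$ be the finite family of subspaces spanned by subsets of the data, including $\{\bm0\}$, and let $d_0$ be the rank of the data. Put
\[
\mu=\min\Big\{\frac{\dist(\x_j,T)}{\norm{\x_j}}:T\in\mathcal T,\ \x_j\notin T\Big\}\in(0,1],
\qquad M=\frac L2\Big(\frac3\mu\Big)^{d_0}.
\]

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, each stage of Algorithm~\ref{alg:mnw} with $\lambda_s\le\lambda'$ and $\lambda_s\eta_s\le1$ satisfies
\begin{equation}\label{eq:rec}
\norm{\barw_{s+1}-\w^*}\le\frac{\norm{\barw_s-\w^*}}{\lambda_s\eta_st_s}+M\eta_s .
\end{equation}
If $\lambda_s\to0$, $\eta_s\to0$, $\lambda_s\eta_st_s\to\infty$ and $\eta_{s-1}/\eta_s$ is bounded, then
\[
\frac1{2n\norm{\w^*}}\le\liminf_{s\to\infty}\frac{\norm{\barw_{s+1}-\w^*}}{\eta_s}
\le\limsup_{s\to\infty}\frac{\norm{\barw_{s+1}-\w^*}}{\eta_s}\le M .
\]
\end{theorem}

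The main theorem of \cite{mnw} gives the rate $O(k^{-c})$ for the schedule \eqref{eq:mnw}, with $c=\min\{\alpha(1-\epsilon_0),p\}/(r+1)$. Under the same hypotheses we obtain the exact exponent.

\begin{corollary}\label{cor:exact}
For every separable dataset and all admissible $p$, $r$ and $s_0$, Algorithm~\ref{alg:mnw} with the schedule \eqref{eq:mnw} satisfies
\[
\norm{\z_k-\w^*}=\Theta\big(k^{-c^*}\big),\qquad c^*=\frac{r/2+\alpha}{r+1}>3c .
\]
The supremum of $c^*$ over the admissible parameters is $2/3$.
\end{corollary}

For the choice $p=1/2$, $r=2$, $s_0=10$ featured in \cite{mnw}, the exponent rises from $c\approx0.152$ to $c^*\approx0.493$. Outside the family \eqref{eq:mnw}, the choice $t_s=2^s$, $\lambda_s=(s+1)^{-1/2}$, $\eta_s=(s+1)2^{-s}$ gives $\Theta(k^{-1}\log k)$. No schedule meeting the four conditions of Theorem~\ref{thm:exact} reaches $O(1/k)$, because $\eta_st_s\to\infty$. Algorithm~\ref{alg:stage} is not subject to this limit, even when its schedule is fixed in advance.

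\begin{theorem}\label{thm:fixed}
Let $\omega:\mathbb{N}\to(0,\infty)$ be nondecreasing and unbounded. There are positive integers $q_s\uparrow\infty$, depending only on $\omega$, with the following property. Run
\[
\textsc{Stage}\big(1/q_s,\ 6q_s^42^s,\ q_s^3,\ q_s\big),\qquad s=0,1,\dots,
\]
and output the candidate returned by the latest completed stage. Then for every separable dataset, of any size and dimension, there is a $k_0$ such that
\[
\norm{\z_k-\w^*}\le e^{-k/\omega(k)}\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}

To state the last theorem, we subtract from $F_\lambda$ its minimum value and its quadratic growth. This leaves
\begin{equation}\label{eq:H}
H_\lambda(\w)=\cL(\w)-\cL(\wl)+\lambda(\wl)^\top(\w-\wl).
\end{equation}
By \eqref{eq:kkt}, $H_\lambda$ is nonnegative and $L$-Lipschitz. It is a maximum of finitely many affine functions, and its zero set $\Phi_\lambda$ is a polyhedron containing $\wl$. Hoffman's theorem \cite{hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. So there is a least $\kappa_\lambda\ge1$ such that
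\begin{equation}\label{eq:hoffman}
H_\lambda(\w)\ge\frac L{\kappa_\lambda}\dist(\w,\Phi_\lambda)\qquad\text{for all }\w .
\end{equation}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass}, let $J=\lceil\log_2(4L^2/\lambda')\rceil$, let $\Lambda=\{2^{-i}L^2:0\le i<J\}$, and let $\kappa=\max_{\lambda\in\Lambda}\kappa_\lambda$. For all $k\ge1$, Algorithm~\ref{alg:adapt} satisfies
\[
\norm{\z_k-\w^*}\le\frac{32L}{\lambda'}\,
\min\Big\{k^{-1/2},\ 2^{-k/(192(J+1)(n+2)\kappa^2)}\Big\}.
\]
\end{theorem}

Algorithm~\ref{alg:adapt} is given neither $\lambda'$ nor $\kappa$. The constants $M$, $k_0$ and $\kappa$ may be very large. The first bound in Theorem~\ref{thm:linear}, however, depends on the data only through $L$ and $\lambda'$, as does the bound of \cite{mnw}. Up to an absolute constant, it equals the bound of \cite{lsb} for known $\lambda'$.

\subsection{Convergence rates for angle and margin gaps}

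The next lemma converts these bounds to the two other measures of error studied in \cite{mnw}. Table~\ref{tab} lists the resulting rates.

\begin{lemma}\label{lem:angle}
For $\w\ne\bm0$, put $\varepsilon=\norm{\w-\w^*}/\norm{\w^*}$. The angle gap and the margin gap of $\w$ satisfy, respectively,
\[
1-\frac{\w^\top\w^*}{\norm{\w}\norm{\w^*}}\le2\varepsilon^2,\qquad
\frac1{\norm{\w^*}}-\min_j\frac{\va_j^\top\w}{\norm{\w}}\le2\varepsilon\max_j\norm{\x_j}.
\]
\end{lemma}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $L_2$ error & Angle gap & Margin gap\\
\hline\hline
\cite{mnw}, $p=1/2$ & $O(k^{-1/6+\delta})$ & $O(k^{-1/3+2\delta})$ & $O(k^{-1/6+\delta})$\\
Corollary~\ref{cor:exact}, $p=1/2$ & $\Theta(k^{-1/2+\delta})$ & $O(k^{-1+2\delta})$ & $O(k^{-1/2+\delta})$\\
Corollary~\ref{cor:exact}, $p$ small & $\Theta(k^{-2/3+\delta})$ & $O(k^{-4/3+2\delta})$ & $O(k^{-2/3+\delta})$\\
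Theorem~\ref{thm:fixed} & $O(e^{-k/\omega(k)})$ & $O(e^{-2k/\omega(k)})$ & $O(e^{-k/\omega(k)})$\\
Theorem~\ref{thm:linear} & $e^{-\Omega(k)}$ & $e^{-\Omega(k)}$ & $e^{-\Omega(k)}$\\
\hline
\end{tabular}
\caption{Rates for the update \eqref{eq:update} on separable data. The first three rows use \eqref{eq:mnw} with $r=2$. In each of them, $\delta>0$ depends on the parameters and can be made arbitrarily small.}\label{tab}
\end{table}

\section{Proofs of the Theorems}\label{sec:proof}

The proofs rest on four lemmas. Lemma~\ref{lem:track} bounds the error at a constant step size, uniformly in $\lambda$, and leads to Theorem~\ref{thm:exact}. The other three analyze one stage of Algorithm~\ref{alg:stage}. Lemma~\ref{lem:warm} treats the warm-up, Lemma~\ref{lem:halve} shows that the sweeps approach $\Phi_\lambda$ geometrically, and Lemma~\ref{lem:sweep} shows that one of the sweeps locates $\wl$.

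\subsection{Useful lemmas}

The usual analysis of a constant step size leaves a squared error of order $L^2\eta/\lambda$. For the hinge loss, the squared error that remains is of order $\eta^2$, with a constant independent of $\lambda$.

\begin{lemma}\label{lem:track}
Let $\lambda,\eta>0$ satisfy $\lambda\eta\le1$. From any $\w_0$, the iterates of \eqref{eq:update} satisfy
\[
\norm{\w_i-\wl}^2\le(1-\lambda\eta)^{2i}\norm{\w_0-\wl}^2+M^2\eta^2\qquad\text{for all }i\ge1 .
\]
\end{lemma}

\begin{lemma}\label{lem:warm}
The warm-up candidate has duality gap at most $2L^2/(\lambda t)$. The last warm-up iterate is within distance $2L/(\lambda\sqrt t)$ of $\wl$.
\end{lemma}

\begin{lemma}\label{lem:halve}
Let $N\ge\kappa_\lambda^2$, and put $R_\nu=2^{-\nu}L/(\lambda\sqrt N)$ for $\nu\ge0$. If $\dist(\w,\Phi_\lambda)\le R_\nu$, then $3N$ updates with $\theta=2^{-\nu}/(2N)$ lead from $\w$ to a point within distance $R_{\nu+1}$ of $\Phi_\lambda$.
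\end{lemma}

A point of $\Phi_\lambda$ can be far from $\wl$. The idea of the next lemma is that, in all but $n$ of the sweeps after the first, the net displacement points almost exactly at $\wl$. Formula \eqref{eq:u} extends this displacement by the right factor.

\begin{lemma}\label{lem:sweep}
If $N\ge\kappa_\lambda^2$ and $m\ge n+2$, then Algorithm~\ref{alg:stage} returns a duality gap $\Delta\le9\cdot2^{-\ell/2}L^2/\lambda$.
\end{lemma}

We also use the following special case of \eqref{eq:H}:
\begin{equation}\label{eq:Hsmall}
H_\lambda(\w)=\cL(\w)+\lambda(\w^*)^\top(\w-\w^*)\ge0\qquad\text{for }0<\lambda\le\lambda' .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} In a stage with $\lambda_s\le\lambda'$ and $\lambda_s\eta_s\le1$, Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:inner}
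\norm{\w_i-\w^*}\le(1-\lambda_s\eta_s)^i\norm{\barw_s-\w^*}+M\eta_s .
\end{equation}
Averaging over $1\le i\le t_s$ and summing the geometric series proves \eqref{eq:rec}. Under the four conditions on the schedule, \eqref{eq:rec} holds for all large $s$. The ratios $X_s=\norm{\barw_{s+1}-\w^*}/\eta_s$ then satisfy $X_s\le o(1)X_{s-1}+M$. They are therefore bounded, and $\limsup X_s\le M$.

\emph{Lower bound.} Consider a late stage, and drop the index $s$ from $\lambda$, $\eta$ and $t$. The implied constants below do not depend on $s$ or $i$. Note that $\theta\to0$ and $\theta t\to\infty$, so $t\to\infty$. Put
\[
W=\norm{\w^*}^2,\qquad \psi_i=(\w^*)^\top(\w_i-\w^*),\qquad \gamma_i=(\w^*)^\top\vg(\w_i).
\]
The upper bound, the bound on $\eta_{s-1}/\eta_s$ and \eqref{eq:inner} give $|\psi_i|=O(\eta)$ for $0\le i\le t$. The update reads
\[
\psi_{i+1}=\psi_i'+\eta\gamma_i,\qquad\text{where }\psi_i'=\psi_i-\theta(W+\psi_i).
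\]
Since $\va_j^\top\w^*\ge1$ for all $j$, we have $\gamma_i\ge1/n$ if some $b_j(\w_i)=1$, and $\gamma_i=0$ otherwise.

If $\psi_i<0$, then $\cL(\w_i)>0$ by \eqref{eq:Hsmall}, so $\gamma_i\ge1/n$. Once $\lambda W\le1/(2n)$, this gives $\psi_{i+1}\ge\psi_i+\eta/(2n)$. If $\psi_i\ge0$, then $\psi_{i+1}\ge-\theta W$. Hence there is an $i_0=O(1)$ such that $\psi_i\ge-\theta W$, and so $\psi_i'\ge-2\theta W$, for all $i\ge i_0$.

Put $h=\eta/(2n)-2\theta W$. For $i_0\le i<t$,
\[
(\psi_{i+1}-h)^2-(\psi_i'-h)^2=\eta\gamma_i\,(2\psi_i'-2h+\eta\gamma_i)\ge0,
\]
because $\gamma_i=0$ or $\gamma_i\ge1/n$. Expanding $(\psi_i'-h)^2$, we obtain
\[
(\psi_{i+1}-h)^2\ge(\psi_i-h)^2-2\theta(\psi_i-h)(W+\psi_i).
\]
Sum over $i_0\le i<t$ and divide by $2\theta t$. Since $|\psi_i|$ and $|h|$ are $O(\eta)$,
\[
\frac Wt\sum_{i=i_0}^{t-1}(\psi_i-h)\ge-O(\eta^2)-O\Big(\frac{\eta^2}{\theta t}\Big)=-o(\eta).
\]
Changing the range of summation to $1\le i\le t$ alters the left side by $O(\eta/t)=o(\eta)$. Also $h=\eta/(2n)-o(\eta)$, since $\lambda\to0$. Therefore
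\[
\norm{\w^*}\,\norm{\barw_{s+1}-\w^*}\ge\frac1t\sum_{i=1}^t\psi_i\ge\frac\eta{2n}-o(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Since $\epsilon_0>0$, we have $0<\alpha<r/2-p$. Thus $\eta_s=\Theta(s^{-r/2-\alpha})$, and $\lambda_s\eta_st_s=\Theta(s^{r/2-p-\alpha})$ tends to infinity. So Theorem~\ref{thm:exact} applies. If $\z_k=\barw_{s+1}$, then $k=\Theta(s^{r+1})$, which gives the rate. Next,
\[
r/2+\alpha>p+2\alpha\ge3\min\{\alpha,p\},
\]
so $c^*>3c$. Finally, $\alpha<\min\{r/2,1\}\le r/6+2/3$ gives $c^*<2/3$. The value $2/3$ is approached with $r=2$, $p\to0$ and $s_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Let $q_0=1$. Let $q_{s+1}$ be the largest integer $q\in[1,s+2]$ with $384q^4\le\omega(2^s)$, or $1$ if there is none. This sequence is nondecreasing and unbounded.

We first bound $\kappa_\lambda$ for small $\lambda$. By \eqref{eq:Hsmall}, for $\lambda\le\tilde\lambda\le\lambda'$,
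\[
H_\lambda=(\lambda/\tilde\lambda)H_{\tilde\lambda}+(1-\lambda/\tilde\lambda)\cL .
\]
Taking $\tilde\lambda=\lambda'$ shows that $\Phi_\lambda=\Phi_{\lambda'}\cap\{\cL=0\}$ for every $\lambda<\lambda'$. Taking $\tilde\lambda=\lambda'/2$ then shows that $\kappa_\lambda\le\kappa_{\lambda'/2}\,\lambda'/(2\lambda)$ for $\lambda\le\lambda'/2$.

Stage $s$ has $\lambda=1/q_s$ and $\ell=2^s$. For large $s$ it satisfies $\lambda\le\lambda'/2$ and $m=q_s\ge n+2$. It also satisfies $N=q_s^3\ge\kappa_\lambda^2$, because $\kappa_\lambda=O(q_s)$. By strong convexity and Lemma~\ref{lem:sweep}, its output $\vv$ obeys
\[
\norm{\vv-\w^*}^2\le2\Delta/\lambda\le18L^2(s+1)^2\,2^{-2^s/2}.
\]
Since $(\log2)/4>1/8$, this gives $\norm{\vv-\w^*}\le e^{-2^s/8}$ for large $s$. If stage $s$ is the last one completed within $k$ updates, then
\[
2^s\le k\le\sum_{i\le s+1}12q_i^42^i\le48q_{s+1}^42^s .
\]
For large $s$, it follows that $2^s/8\ge k/(384q_{s+1}^4)\ge k/\omega(2^s)\ge k/\omega(k)$.
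\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
\emph{The gap controls the error.} Taking $\w=\bm0$ in \eqref{eq:Hsmall} gives $\lambda'\norm{\w^*}^2\le1$. Averaging the inequalities $\va_j^\top\w^*\ge1$ gives $L\norm{\w^*}\ge2$. Hence $\lambda'\le L^2/4$.

Suppose a stage with parameter $\lambda$ returns $(\vv,\Delta)$. By \eqref{eq:Hsmall} at $\lambda'$,
\begin{align*}
\Delta\ge F_\lambda(\vv)-F_\lambda(\w^*)
&=\cL(\vv)+\lambda(\w^*)^\top(\vv-\w^*)+\frac\lambda2\norm{\vv-\w^*}^2\\
&\ge\Big(1-\frac\lambda{\lambda'}\Big)\cL(\vv)+\frac\lambda2\norm{\vv-\w^*}^2 .
\end{align*}
So every stage with $\lambda\le\lambda'/2$ is accepted. All values of $\lambda$ that are used therefore exceed $\lambda'/4$ and belong to $\Lambda$. For an accepted stage, the same inequality bounds $\norm{\vv-\w^*}^2$ by $2\Delta/\lambda$ if $\lambda\le\lambda'$, and by $4\Delta/\lambda'$ if $\lambda>\lambda'$. The initial output has squared error $\norm{\w^*}^2\le1/\lambda'$. Thus at all times
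\begin{equation}\label{eq:cert}
\norm{\z-\w^*}^2\le8\Delta^*/\lambda' .
\end{equation}

Fix $k$, and let $\Delta^*$ be the gap recorded with $\z_k$. We may assume $\Delta^*>0$. Consider the completed stages together with the next one, which we call current. These stages contain at least $k$ updates.

\emph{The first bound.} Each of these stages has $t\le4L^2/(\lambda\Delta^*)$. If $t=1$, this holds because $\lambda\le L^2$ and $\Delta^*\le1$. Otherwise, an earlier accepted stage had parameters $t/2$ and $\tilde\lambda\ge\lambda$, and the claim follows from Lemma~\ref{lem:warm} for that stage.

Stages with the same $\lambda$ have distinct values of $t$, all powers of two. Together they use at most $16L^2/(\lambda\Delta^*)$ updates. Since $\sum_{\lambda\in\Lambda}1/\lambda\le8/\lambda'$, we get $k\le128L^2/(\lambda'\Delta^*)$. With \eqref{eq:cert}, this gives $\norm{\z_k-\w^*}\le32L/(\lambda'\sqrt k)$.

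\emph{The second bound.} By Lemma~\ref{lem:sweep}, $N$ is doubled only when $N<\kappa^2$, so $N\le2\kappa^2$ always. Let $t$ and $N$ be the current values, and put $\sigma=t/N\in\{1,2,4,\dots\}$. The accepted stages and the current one use at most $4t$ updates. At most $J-1$ stages have been rejected. Hence
\[
k\le2(J+1)t\le4(J+1)\kappa^2\sigma .
\]
The ratio $t/N$ changes only when a stage is accepted and $N$ is not doubled, and then the ratio doubles. If $\sigma\ge2$, the last such stage had $\ell\ge\sigma/(12(n+2))-1$ and $\lambda>\lambda'/4$. Therefore
\[
\Delta^*\le36\sqrt2\cdot2^{-\sigma/(24(n+2))}L^2/\lambda' .
\]
This also holds if $\sigma=1$, since $\Delta^*\le1\le L^2/\lambda'$. By \eqref{eq:cert},
\[
\norm{\z_k-\w^*}\le\frac{21L}{\lambda'}\,2^{-\sigma/(48(n+2))},
\]
and the lower bound on $\sigma$ completes the proof.
\end{proof}

\section{A Two-Point Example}\label{sec:example}

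We report no numerical experiments. Instead we analyze a small dataset, which shows that the subgradient average in Theorem~\ref{thm:fixed} cannot be replaced by the last or the best iterate. For $\tau\in[1,2]$, take two points with
\[
\va_1=\tau^{-1/2}(1,0),\qquad \va_2=\tau^{-1/2}(1,1).
\]
Then $\w^*=(\sqrt\tau,0)$. Both points lie on the margin, but the second has multiplier zero.

\begin{proposition}\label{prop:lower}
Fix any sequences $\lambda_i,\eta_i>0$ with $\lambda_i\eta_i\le1$, and run \eqref{eq:update} from $\w_0=\bm0$. For $k\ge1$ and $\varepsilon>0$, the set $S$ of $\tau\in[1,2]$ with $\norm{\w_k-\w^*}\le\varepsilon$ has Lebesgue measure $|S|\le25k^2\varepsilon$. Consequently, for almost every $\tau$, we have $\norm{\w_k-\w^*}>k^{-4}$ for all large $k$.
\end{proposition}

\begin{proof}
Write $\w_i=\tau^{-1/2}(\xi_i,\zeta_i)$ and $\chi_i=\xi_i-2\zeta_i$. With $b_j=b_j(\w_i)$, the update gives
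\[
\zeta_{i+1}=(1-\theta_i)\zeta_i+\tfrac12\eta_ib_2,\qquad
\chi_{i+1}=(1-\theta_i)\chi_i+\tfrac12\eta_i(b_1-b_2).
\]
Since $\zeta_i\ge0$, we have $b_2\le b_1$. Call an index $i<k$ a \emph{hit} if $b_1=1$ and $b_2=0$. In that case $\tau-\zeta_i<\xi_i\le\tau$, so $|\chi_i-\tau|\le3\zeta_i$. We count $k$ as a hit as well.

Put $\rho_i=\prod_{i\le l<k}(1-\theta_l)$, so that $\rho_k=1$. Both $\rho_i$ and $\rho_i\zeta_i$ are nondecreasing in $i$. If $\tau\in S$, then $\norm{(\xi_k-\tau,\zeta_k)}\le\sqrt2\,\varepsilon$. Hence $\rho_i|\chi_i-\tau|\le5\varepsilon$ at every hit.

At the first hit $\chi_i=0$, so $\rho_i\le5\varepsilon$. For consecutive hits $i<l$, we have $\rho_l\chi_l=\rho_i\chi_i+\rho_{i+1}\eta_i/2$. Thus $\tau$ belongs to
\[
S_{il}=\big\{\tau\in[1,2]:|(\rho_l-\rho_i)\tau-\rho_{i+1}\eta_i/2|\le10\varepsilon\big\}.
\]
Summing $\rho_l-\rho_i$ over consecutive hits shows that, for $\tau\in S$,
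\[
1\le5\varepsilon+\sum_{0\le i<l\le k}(\rho_l-\rho_i)\mathbf 1_{S_{il}}(\tau).
\]
The numbers $\rho_i$ and $\eta_i$ do not depend on $\tau$, so $(\rho_l-\rho_i)|S_{il}|\le20\varepsilon$. Integrating over $S$ gives $|S|\le5\varepsilon+10k(k+1)\varepsilon\le25k^2\varepsilon$. The last claim follows from the Borel--Cantelli lemma with $\varepsilon=k^{-4}$.
\end{proof}

\section{Implementation remarks}\label{sec:impl}

\subsection{Cost and storage}
The individual coefficients $\beta_j$ are never needed. The quantities $\vu$ and $\sum_j\beta_j$ are running averages, so Algorithms~\ref{alg:stage} and~\ref{alg:adapt} store $O(d)$ numbers besides the data. Each duality gap costs one evaluation of $\cL$. Counting these evaluations at most doubles $k$.

\subsection{Precision}
As in \cite{mnw}, the analysis assumes exact arithmetic. A stage uses values of $\theta$ as small as $2^{-(m+1)\ell}/N$ in order to certify an error of order $2^{-\ell/4}$. A literal implementation therefore needs extended precision. Reducing this requirement is an open problem.

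\subsection{Non-separable data}
Lemmas~\ref{lem:track}--\ref{lem:sweep} do not use separability. At a fixed $\lambda$, they apply to the soft-margin SVM on any nonzero dataset.

\section{Conclusion}

On every separable dataset, the error of the homotopic method of \cite{mnw} has the order of its step size. This more than triples the known exponent and shows that the new exponent is exact. Cycled step sizes and averaged subgradients make the same update converge nearly linearly with a schedule fixed in advance, and linearly with an adaptive one. We do not know whether the exponential dependence of $M$ on the rank is necessary, or whether the factor $n+2$ in Theorem~\ref{thm:linear} can be removed.

\appendix

\section{Lemma Proofs}\label{sec:lemmas}

We prove the lemmas in the order in which they were stated.

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:angle}]
Let $D$ be the distance between the unit vectors $\w/\norm{\w}$ and $\w^*/\norm{\w^*}$. Each is within $\varepsilon$ of $\w/\norm{\w^*}$, so $D\le2\varepsilon$. The angle gap equals $D^2/2$. Since $\va_j^\top\w^*\ge1$ for all $j$, the margin gap is at most $D\max_j\norm{\x_j}$.
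\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:track}]
We construct a function close to the squared error that contracts at every update. Write $\ve=\w-\wl$ and $\ve^+=\w^+-\wl$. By \eqref{eq:update} and \eqref{eq:kkt},
\begin{equation}\label{eq:err}
\ve^+=(1-\theta)\ve+\frac\eta n\sum_{j=1}^nc_j\va_j,\qquad c_j=b_j(\w)-\beta_j^*\in[-1,1].
\end{equation}
The second term on the right has norm at most $\delta=\eta L/2$. If $c_j>0$, then $\va_j^\top\w\le1\le\va_j^\top\wl$. If $c_j<0$, then $\va_j^\top\w>1\ge\va_j^\top\wl$. Hence
\begin{equation}\label{eq:mono}
c_j\,\va_j^\top\ve\le0\qquad\text{for all }j .
\end{equation}

Put $K=3/\mu$, let $P_T^\perp$ be the projection onto the orthogonal complement of $T$, and define
\[
V(\ve)=\max_{T\in\mathcal T}\Big\{\norm{P_T^\perp\ve}^2+\delta^2K^{2\dim T}\Big\}-M^2\eta^2 .
\]
Since $\{\bm0\}\in\mathcal T$ and $M\eta=\delta K^{d_0}$,
\[
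\norm{\ve}^2-M^2\eta^2\le V(\ve)\le\norm{\ve}^2 .
\]
It therefore suffices to prove that $V(\ve^+)\le(1-\theta)^2V(\ve)$.

Let $T$ attain the maximum for $\ve^+$. Put $\vf=P_T^\perp\ve^+$ and $B=\delta K^{\dim T}$. Comparing $T$ with $\{\bm0\}$ gives $\norm{\vf}^2+B^2\ge\norm{\ve^+}^2$, that is, $\norm{\ve^+-\vf}\le B$. By \eqref{eq:err},
\begin{equation}\label{eq:near}
\norm{(1-\theta)\ve-\vf}\le B+\delta\le2B .
\end{equation}

We claim that $c_j\va_j^\top\vf\le0$ for all $j$. If $\va_j\in T$, then $\va_j^\top\vf=0$. Otherwise let $T'\in\mathcal T$ be the span of $T$ and $\va_j$. Then
\[
\norm{P_{T'}^\perp\ve^+}^2=\norm{\vf}^2-\frac{(\va_j^\top\vf)^2}{\dist(\va_j,T)^2},
\]
and comparing $T$ with $T'$ yields
\[
(\va_j^\top\vf)^2\ge\dist(\va_j,T)^2(K^2-1)B^2\ge(9-\mu^2)\norm{\va_j}^2B^2>4\norm{\va_j}^2B^2 .
\]
By \eqref{eq:near}, $(1-\theta)\va_j^\top\ve$ is nonzero and has the sign of $\va_j^\top\vf$. Since $1-\theta\ge0$, the same is true of $\va_j^\top\ve$. The claim now follows from \eqref{eq:mono}.

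Taking the inner product of \eqref{eq:err} with $\vf$ and using the claim,
\[
\norm{\vf}^2=\vf^\top\ve^+\le(1-\theta)\vf^\top\ve\le(1-\theta)\norm{\vf}\,\norm{P_T^\perp\ve}.
\]
So $\norm{\vf}\le(1-\theta)\norm{P_T^\perp\ve}$. Because $B^2-M^2\eta^2\le0$, we conclude that
\begin{align*}
V(\ve^+)=\norm{\vf}^2+B^2-M^2\eta^2
&\le(1-\theta)^2\big(\norm{P_T^\perp\ve}^2+B^2-M^2\eta^2\big)\\
&\le(1-\theta)^2V(\ve).\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:warm}]
We include the standard argument \cite{bach15,gl} to fix the constants. The warm-up has $\rho=0$, $\vu=\w_t$ and $\pi_i=2(i+1)/(t(t+1))$. Define
\[
\Psi_i(\w)=\sum_{l<i}(l+1)\Big[\frac\lambda2\norm{\w}^2+\frac1n\sum_{j=1}^nb_j(\w_l)(1-\va_j^\top\w)\Big].
\]
Formula \eqref{eq:u}, applied to the first $i$ updates, shows that $\w_i$ minimizes $\Psi_i$. Moreover $\Psi_0=0$ and $\min\Psi_t=\frac12t(t+1)Q$. By \eqref{eq:bounded},
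\begin{align*}
\min\Psi_i+(i+1)F_\lambda(\w_i)=\Psi_{i+1}(\w_i)
&=\min\Psi_{i+1}+\frac{\lambda(i+1)(i+2)}4\norm{\w_{i+1}-\w_i}^2\\
&\le\min\Psi_{i+1}+L^2/\lambda .
\end{align*}
Summing over $i<t$ gives $\sum_i\pi_iF_\lambda(\w_i)-Q\le2L^2/(\lambda t)$, and convexity proves the first claim. The second follows from \eqref{eq:gap}, which gives
\[
\frac\lambda2\norm{\wl-\w_t}^2\le F_\lambda(\wl)-Q\le\frac{2L^2}{\lambda t}.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:halve}]
Consider one update from a point $\w$. Let $\vp$ be the projection of $\w$ onto $\Phi_\lambda$, and put $D=\norm{\w-\vp}$ and $D_+=\dist(\w^+,\Phi_\lambda)$. By convexity, $\vp^+=(1-\theta)\vp+\theta\wl$ lies in $\Phi_\lambda$. The vector $\vf=\lambda\wl-\vg(\w)$ is a subgradient of $H_\lambda$ at $\w$, with $\norm{\vf}\le L$. By \eqref{eq:update} and \eqref{eq:hoffman},
\[
\w^+-\vp^+=(1-\theta)(\w-\vp)-\eta\vf,\qquad
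\vf^\top(\w-\vp)\ge H_\lambda(\w)\ge LD/\sqrt N .
\]
Write $R=R_\nu$ and $X=(1-\theta)D$, and note that $\eta L=R/(2\sqrt N)$. Then
\[
D_+^2\le X^2-\frac{RX}N+\frac{R^2}{4N}.
\]
If $X\ge R/2$, the right side is at most $D^2-R^2/(4N)$. On $[0,R/2]$ it is convex in $X$ and at most $R^2/4$ at both endpoints. Hence
\[
D_+^2\le\max\big\{R^2/4,\ D^2-R^2/(4N)\big\}.
\]
Starting from $D\le R$, the squared distance after $3N$ updates is at most $R^2/4$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:sweep}]
If $\ell=0$, the claim follows from Lemma~\ref{lem:warm}. Let $\ell\ge1$. Then $t\ge4N$, so by Lemma~\ref{lem:warm} sweep $0$ starts within distance $R_0$ of $\Phi_\lambda$. By Lemma~\ref{lem:halve} and induction, sweep $i$ ends within distance $R_{(i+2)\ell}$ of $\Phi_\lambda$. The values of $\theta$ used in sweep $i$ have a sum between $\frac32\cdot2^{-i\ell}$ and $3\cdot2^{-i\ell}$.

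\emph{Choice of a sweep.} Say that an update \emph{flips} $j$ if $b_j(\w^+)\ne b_j(\w)$. For each $j$ that is flipped during the sweeps, mark the sweep that contains its last flip. At most $n$ sweeps are marked, so some sweep $i\in\{1,\dots,m-1\}$ is unmarked. Let $\w'$ and $\w''$ be its first and last points, and let $\rho$, $\beta_j$, $\vu$, $Q$ and $E$ refer to this sweep. Put $\varepsilon=2^{-(i+1)\ell}L^2/\lambda$.

\emph{The first point.} The point $\w'$ is the end of sweep $i-1$, so
\[
H_\lambda(\w')\le LR_{(i+1)\ell}\le\varepsilon .
\]

\emph{The last point.} By \eqref{eq:bounded}, all later iterates of the stage lie in the ball about $\w''$ of radius
\[
\sum_{l>i}3\cdot2^{-l\ell}L/\lambda\le6\varepsilon/L .
\]
If $j$ is not flipped in sweep $i$, then $\beta_j=b_j(\w'')$, and the $j$th bracket in $E(\w'')$ vanishes. If $j$ is flipped in sweep $i$, it is flipped again in a later sweep. The hyperplane $\va_j^\top\w=1$ then meets this ball, so the $j$th bracket is at most $|1-\va_j^\top\w''|\le6\varepsilon\norm{\va_j}/L$. Averaging over $j$ gives
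\[
E(\w'')\le3\varepsilon .
\]

\emph{Extrapolation.} The function $\phi=E-H_\lambda$ is affine, because the terms $\cL(\w)$ cancel. Since $\w''=\rho\w'+(1-\rho)\vu$, and $E$ and $H_\lambda$ are nonnegative,
\[
(1-\rho)\phi(\vu)=\phi(\w'')-\rho\phi(\w')\le E(\w'')+H_\lambda(\w')\le4\varepsilon .
\]
Also $1-\rho\ge1-\exp(-\frac32\cdot2^{-i\ell})\ge\frac12\cdot2^{-i\ell}$. Therefore $\phi(\vu)\le8\cdot2^{-\ell}L^2/\lambda$.

The gradient of $\phi$ is $\lambda(\vu-\wl)$, and $\phi(\wl)=E(\wl)\ge0$. Hence $\lambda\norm{\vu-\wl}^2\le\phi(\vu)$. By \eqref{eq:gap}, the duality gap of $\vu$ is
\[
E(\vu)=H_\lambda(\vu)+\phi(\vu)\le L\norm{\vu-\wl}+\phi(\vu)
\le\big(\sqrt8\cdot2^{-\ell/2}+8\cdot2^{-\ell}\big)\frac{L^2}\lambda .
\]
For $\ell\ge1$ this is at most $9\cdot2^{-\ell/2}L^2/\lambda$, and the gap returned by the stage is no larger.
\end{proof}

\end{document}
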